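# A SHORT PROOF OF THE LIMIT THEOREM FOR THE CONVEX LEAST SQUARES DENSITY ESTIMATOR NEAR THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g_0$ be a convex density on $[0,\infty)$ whose second derivative exists near 0 and is continuous and positive at 0. Balabdaoui (2007) identified three limiting regimes for the Least Squares estimator of $g_0$ and its derivative at a distance of order $n^{-\alpha}$ from the origin. We obtain all three from one deterministic inequality, a weighted version of Marshall's lemma that compares two invelopes. The inequality gives a continuity property of the invelope, which reduces the theorem to convergence of the local empirical process. The same argument shows that the limiting invelopes exist and, under natural end conditions, are unique.

*Key words and phrases:* Asymptotic distribution, Boundary behavior, Convex density, Invelope, Least Squares estimation, Marshall's lemma.

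## 1 Introduction

In the model of Hampel (1987) for migrating birds, the time between two captures of a bird has a convex decreasing density $g_0$, and the resting times have distribution function $1-g_0'/g_0'(0)$. One therefore needs to estimate $g_0'$ at the boundary. Groeneboom, Jongbloed and Wellner (2001a, b), hereafter GJW, found the limit law of the Least Squares estimator (LSE) at an interior point of positive curvature. It is expressed through the "invelope" of integrated Brownian motion plus $t^4$. At 0 the LSE is inconsistent. Adapting an idea of Kulikov and Lopuhaä (2006), Balabdaoui (2007) evaluated it at $n^{-\alpha}$ and found different limits for $\alpha>1/5$, $\alpha=1/5$ and $\alpha<1/5$.

Her proof follows the scheme of GJW, as do the related studies of Chen and Wellner (2016) and Ghosal and Sen (2016). One first proves tightness of the rescaled estimator, and then identifies the limit through a separate existence and uniqueness theorem. Near the origin, the first step uses four one-sided bounds, entropy arguments and a case analysis of the knot positions. Balabdaoui (2007) carries it out for $\alpha=1/5$, refers to a technical report for the details when $\alpha>1/5$, and argues heuristically for $\alpha<1/5$. The proof of existence and uniqueness of the two one-sided invelopes is omitted there.

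We replace both steps by a single inequality, Lemma 3.1. Its closest antecedent is the Marshall lemma of Dümbgen, Rufibach and Wellner (2007), which compares the LSE with a fixed convex density in the uniform norm. We take from their proof the device of integrating from a point of maximal error and bounding the integral by concavity. What we add is that the device applies to *two invelopes*, and that it tolerates weights growing faster than Brownian motion. The weights then take care of localization. The underlying effect is related to the exponential growth of cubic null splines (Birkhoff and de Boor (1964); see de Boor (1976)). A uniform-norm Lipschitz property for convex B-spline regression was obtained by polyhedral methods in Wang and Shen (2013).

Section 2 recalls the characterization of the LSE, which is the only result on convex estimation that we use. Section 3 contains the deterministic argument. The theorem is stated in Section 4, discussed in Section 5 and proved in Section 6.

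Throughout, $g_0$ is a convex density on $[0,\infty)$, twice differentiable on a right neighborhood of 0, with $g_0''$ continuous at 0 and $g_0''(0)>0$. Its distribution function is $G_0$. We write $\|f\|_J=\sup_J|f|$.

## 2 The Least Squares estimator and invelopes

Let $I$ be a closed interval, possibly unbounded. Let $X$ be a right-continuous function on $I$ with left limits and no downward jumps, and let $Y$ be a primitive of $X$. Given $H\in C^1(I)$, we call an open interval on which $H>Y$ a *gap*, and a point at which $H=Y$ and $H'=X$ a *touch point*. The function $H$ is an *invelope* of $Y$ on $I$ if

(i) $H''$ exists and is convex in the interior of $I$;

(ii) $H\ge Y$ on $I$;

(iii) $H''$ is affine on every gap;

(iv) every point of $I$ lies in a closed interval whose ends are touch points.

Conditions (i)–(iii) are those of GJW, who write (iii) as $\int(H-Y)\,dH^{(3)}=0$. Condition (iv) says that finite ends of $I$ are touch points, and that touch points accumulate at infinite ends.

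Under (ii), an interior zero $\tau$ of $H-Y$ is a minimum, so $X(\tau)\le H'(\tau)\le X(\tau-)$. As $X$ has no downward jumps, $\tau$ is a touch point. In particular, the ends of a maximal gap of an invelope are touch points. Note also that an invelope remains one when restricted to the interval between two touch points.

Let $\mathbb G_n$ be the empirical distribution function of $n$ independent observations from $g_0$. The LSE $\tilde g_n$ minimizes $\frac12\int g^2-\int g\,d\mathbb G_n$ over square integrable convex nonincreasing functions on $[0,\infty)$. Put
$$\tilde G_n(x)=\int_0^x\tilde g_n,\qquad \tilde H_n(x)=\int_0^x\tilde G_n,\qquad \mathbb Y_n(x)=\int_0^x\mathbb G_n .$$
By Lemmas 2.1 and 2.2 of GJW (2001b), $\tilde g_n$ is piecewise linear with finitely many knots, the last of which exceeds the largest observation. Moreover $\tilde H_n\ge\mathbb Y_n$, with equality at the knots. Hence
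$$\text{for every knot }\tau,\quad \tilde H_n\text{ is an invelope of }\mathbb Y_n\text{ on }[0,\tau].\tag{2.1}$$

## 3 Local behavior of invelopes

### 3.1 A weighted comparison inequality

Let $(H_1,Y_1)$ and $(H_2,Y_2)$ satisfy (i)–(iii) on a compact interval $J$. We call a positive function $w\in C^1(J)$ *admissible* if
$$4w(a)+(b-a)w'(a)-2w(b)\ \ge\ \tfrac17\,w^*\tag{3.1}$$
whenever $a$ and $b$, in either order, are the ends of a gap of $H_1$ or of $H_2$. Here $w^*$ is the maximum of $w$ between $a$ and $b$. We shall use three admissible weights.

* **The constant $w=1$.**
* **The power $w(s)=(\lambda+s)^{2/3}$, when $\lambda>0$ and $J\subset[0,\infty)$.** With $y^3=(\lambda+b)/(\lambda+a)$, condition (3.1) reads $(10+2y^3)/3-2y^2\ge\max(1,y^2)/7$. This is clear for $y\le1$. For $y\geq 1$ it follows from the arithmetic-geometric mean inequality, since $(10+y^3+y^3)/3\ge10^{1/3}y^2>\frac{15}7y^2$.
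* **The function $w(s)=\cosh(s/(3\ell))$, when all gaps have length at most $\ell$.** Here $|w'|\le w/(3\ell)$, so $w^*\le e^{1/3}w(a)\le\frac32w(a)$. The left side of (3.1) is at least $\frac23w(a)\ge\frac49w^*$.

**Lemma 3.1** *Put $u=H_1'-H_2'$ and $\xi=X_1-X_2$. Let $E$ be the set of ends of $J$ that are not touch points for both pairs. For every admissible $w$,*
$$\|u/w\|_J\le42\,\eta,\qquad\text{where}\quad\eta=\max\Big\{\|\xi/w\|_J,\ \max_{e\in E}\frac{\|u\|_J}{w(e)}\Big\}.$$
*The second term is omitted if $E$ is empty.*

**Proof.** Let $M=\|u/w\|_J$ be attained at $a$. We may assume that $M>\eta$ and, exchanging the pairs if necessary, that $u(a)=Mw(a)$. At an end of $J$ we have $|u|\le\eta w$, because the end either belongs to $E$ or satisfies $u=\xi$. So $a$ is interior, and $u'(a)=Mw'(a)$.

The function $R=(H_1-Y_1)-(H_2-Y_2)$ is a primitive of $u-\xi$. It is strictly increasing near $a$, since $\xi\le\eta w$. Move from $a$ to the right if $R(a)\ge0$, and to the left if $R(a)<0$. Stop at the first point $b\ne a$ that is a zero of $R$ or an end of $J$.

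If we moved right, then $R>0$ on $(a,b)$. This interval is then a gap of $H_1$, and $u'=H_1''-H_2''$ is concave on it. If we moved left, then $(b,a)$ is a gap of $H_2$, and $u'$ is convex on it. In both cases, $\phi(x)=u(a+x(b-a))$ has a concave derivative on $[0,1)$.

Put $\psi(x)=\phi(x)-\phi(0)-x\phi'(0)$. Concavity gives $\psi'(xy)\ge x\psi'(y)$ for $x,y\in(0,1)$, and integration in $y$ gives $\psi(x)\ge x^2\psi(1)$. Integrating in $x$, and using $u(b)\ge-Mw(b)$ and (3.1), we obtain
$$\frac1{b-a}\int_a^bu\ \ge\ \frac{4u(a)+(b-a)u'(a)+2u(b)}6\ \ge\ \frac{Mw^*}{42}.\tag{3.2}$$

It remains to bound the left side of (3.2) by $\eta w^*$. If $R(b)=0$, our choice of direction gives
$$\frac1{b-a}\int_a^b(u-\xi)=-\frac{R(a)}{b-a}\le0,$$
and the bound follows from $\xi\le\eta w$. If $R(b)\neq0$, then $b\in E$, and the bound follows from $\|u\|_J\le\eta w(b)$. $\square$

**Corollary 3.1** *Let $H$ be an invelope of $Y$ on a compact interval $J$. Write $X=F+Z$, where $F$ is continuous on $J$ and has a convex derivative in the interior. For every weight $w$ that satisfies (3.1) on the gaps of $H$,*
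$$\|(H'-F)/w\|_J\le42\,\|Z/w\|_J.\tag{3.3}$$
*If $H''$ is affine and $F'''\ge c>0$ on a subinterval of length $L$, then*
$$cL^3\le10^4\,\|Z\|_J.\tag{3.4}$$

**Proof.** A primitive of $F$ is its own invelope and has no gaps. So (3.3) is Lemma 3.1 with $E$ empty. On the subinterval, $H'$ is quadratic. The third difference of $F-H'$ with step $L/3$ is therefore at least $c(L/3)^3$. By (3.3) with $w=1$, it is at most $8\cdot42\,\|Z\|_J$. $\square$

### 3.2 Continuity of the invelope

From now on, $I$ is $[0,\infty)$ or $\mathbb R$, and $J_T=I\cap[-T,T]$.

**Proposition 3.1** *Let $I_n\subset I$ be compact intervals such that each $J_T$ is contained in $I_n$ for large $n$. Let $H_n$ be an invelope on $I_n$ of $Y_n(s)=\int_0^s(F_n+Z_n)$. Assume that*

*(a) $F_n$ is continuous with a convex derivative in the interior of $I_n$, and $F_n'''\ge1$ there if $I=\mathbb R$;*

*(b) $|Z_n(s)|\le K(1+|s|)^{3/5}$ on $I_n$, with $K$ independent of $n$;*

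*(c) $F_n$ and $Z_n$ converge locally uniformly on $I$ to continuous functions $F$ and $Z$.*

*Then $H_n\to H_*$ and $H_n'\to H_*'$ locally uniformly on $I$, where $H_*$ satisfies (i)–(iii) for $Y_*(s)=\int_0^s(F+Z)$. Moreover, for some constant $C$,*
$$|H_*'(s)-F(s)|\le C(1+|s|)^{3/5},\qquad s\in I.\tag{3.5}$$
*If $I=[0,\infty)$, then 0 is a touch point of $H_*$.*

**Proof.** Constants denoted by $C$ depend only on $K$. We take $T\ge1$, and $n$ so large that $J_T\subset I_n$.

*Step 1: a growth bound.* We claim that
$$\|H_n'-F_n\|_{J_T}\le CT^{3/5}.\tag{3.6}$$
On the half-line, apply (3.3) on $I_n$ with $w(s)=(T+s)^{2/3}$. We have $\|Z_n/w\|_{I_n}\le KT^{-1/15}$, and $w\le(2T)^{2/3}$ on $J_T$. This gives (3.6).

On the line, consider a maximal gap of $H_n$ that meets $J_T$, and let $L$ be its length. On its closure, $H_n$ is an invelope and $|Z_n|\le K(2T+L)^{3/5}$. By (3.4), $L^3\le C(2T+L)^{3/5}$. Since $2T+L\le3T\max(L,1)$, it follows that
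$$L\le\ell_T:=CT^{1/4}.\tag{3.7}$$
Now (3.3) with $w=1$ gives $|H_n'-F_n|\le CT^{3/5}$ on this gap. At touch points, $H_n'-F_n=Z_n$. This proves (3.6).

*Step 2: the Cauchy property.* Apply Lemma 3.1 to $H_m$ and $H_n$ on $J_T$. On the half-line, take $w_T(s)=(1+s)^{2/3}$ and note that $E\subset\{T\}$. On the line, take $w_T(s)=\cosh(s/(3\ell_T))$, which is admissible by (3.7). As $m,n\to\infty$, we have $\|\xi\|_{J_T}\to0$ by (c), and $\limsup\|u\|_{J_T}\le CT^{3/5}$ by (3.6) and (c). Hence, for $S\le T$,
$$\limsup_{m,n\to\infty}\|H_m'-H_n'\|_{J_S}\le C\,T^{3/5}\,\frac{w_T(S)}{w_T(T)}.$$
For both weights, the right side tends to 0 as $T\to\infty$. So $H_n'$ converges locally uniformly.

For a suitable fixed $T$ and all large $n$, the interval $J_T$ contains a touch point of $H_n$. On the half-line this point is 0, and on the line it exists by (3.7). Thus
$$H_n(0)=\max_{s\in J_T}\Big\{Y_n(s)-\int_0^sH_n'\Big\}$$
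converges, and $H_n$ converges locally uniformly as well.

*Step 3: the limit.* Condition (ii), the bound (3.5) and the assertion about 0 pass to the limit. On a compact subinterval of a gap of $H_*$, we have $H_n>Y_n$ for large $n$. There $H_*$ is a uniform limit of cubic polynomials, which gives (iii).

For (i), fix a compact interval in the interior of $I$, and choose two disjoint compact intervals on each side of it. By the mean value theorem, each of these four contains a point at which $|H_n''|$ is bounded independently of $n$. By convexity, the values and slopes of $H_n''$ are then uniformly bounded on the fixed interval. A subsequence converges uniformly there, and its convex limit is $H_*''$. $\square$

## 4 Limiting distributions near 0

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Define
$$Y(t)=\int_0^tW(s)\,ds+t^4\quad(t\in\mathbb R),\qquad Y_0(t)=\int_0^tW(s)\,ds\quad(t\ge0),$$
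and let $Y_+$ be the restriction of $Y$ to $[0,\infty)$.

**Proposition 4.1** *Almost surely, $Y_0$ and $Y_+$ have unique invelopes $H_0$ and $H_+$ on $[0,\infty)$, and $Y$ has a unique invelope $H$ on $\mathbb R$. In each case, a fixed interior point almost surely lies in a gap, so the invelope has a third derivative there.*

For $Y$, condition (iv) is automatic, because no cubic dominates $Y$ on a half-line. So $H$ is the process of GJW (2001a). On $[0,\infty)$ an end condition is needed, since the restriction of $H$ satisfies (i)–(iii) for $Y_+$ but does not touch at 0. Balabdaoui (2007) describes the one-sided invelopes as limits, as $c\to\infty$, of processes on $[0,c]$ that satisfy (i)–(iii) and touch at both ends. By Proposition 3.1, any such family converges to the corresponding process of Proposition 4.1.

Set
$$c_0=\Big(\frac{g_0(0)^2g_0''(0)}{24}\Big)^{1/5},\quad c_1=\Big(\frac{g_0(0)g_0''(0)^3}{24^3}\Big)^{1/5},\quad c_3=\sqrt{g_0(0)},\quad k_2=\frac{c_0}{c_1}.$$
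We write $\tilde g_n'$ for the right derivative of $\tilde g_n$.

**Theorem 4.1** *Let $g_0$ satisfy the assumptions at the end of Section 1.*

*1. For $\alpha\in(1/5,1)$ and $t>0$,*
$$\begin{pmatrix}n^{(1-\alpha)/2}\,(\tilde g_n-g_0)(n^{-\alpha}t)\\ n^{(1-3\alpha)/2}\,(\tilde g_n'-g_0')(n^{-\alpha}t)\end{pmatrix}\to_d\begin{pmatrix}c_3H_0^{(2)}(t)\\c_3H_0^{(3)}(t)\end{pmatrix}.$$

*2. For $\alpha=1/5$ and $t>0$,*
$$\begin{pmatrix}n^{2/5}(\tilde g_n-g_0)(n^{-1/5}k_2t)+\frac12k_2^2t^2g_0''(0)\\ n^{1/5}(\tilde g_n'-g_0')(n^{-1/5}k_2t)+k_2t\,g_0''(0)\end{pmatrix}\to_d\begin{pmatrix}c_0H_+^{(2)}(t)\\c_1H_+^{(3)}(t)\end{pmatrix}.$$

*3. For $\alpha\in(0,1/5)$,*
$$\begin{pmatrix}n^{2/5}(\tilde g_n-g_0)(n^{-\alpha})\\ n^{1/5}(\tilde g_n'-g_0')(n^{-\alpha})\end{pmatrix}\to_d\begin{pmatrix}c_0H^{(2)}(0)\\c_1H^{(3)}(0)\end{pmatrix}.$$

This is Theorem 4.1 of Balabdaoui (2007), where part 1 is stated for $\alpha<1/3$. That restriction makes the error in the derivative tend to 0, but the limit law does not require it.

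## 5 Conclusions and an open question

The proof rests on the room between two exponents. The noise grows like $|s|^{1/2}$, while Lemma 3.1 allows the weight $(1+s)^{2/3}$ on the half-line. The influence of distant data therefore vanishes, without any information about the knots on the local scale. Their spacing enters only in part 3, through (3.7).

We have not treated the Maximum Likelihood estimator, whose characterization is nonlinear. It would be interesting to know whether it satisfies a local analogue of Lemma 3.1.

## 6 Proof of Theorem 4.1

We prove Proposition 4.1 and the three parts of the theorem together. The center $x_n$, the scale $\delta_n$ and the limiting objects are as follows.

| Part | $x_n$ | $\delta_n$ | $I$ | $F(s)$ | $Y_*$ |
|---|---|---|---|---|---|
| 1 | $0$ | $n^{-\alpha}$ | $[0,\infty)$ | $0$ | $Y_0$ |
| 2 | $0$ | $k_2n^{-1/5}$ | $[0,\infty)$ | $4s^3$ | $Y_+$ |
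| 3 | $n^{-\alpha}$ | $k_2n^{-1/5}$ | $\mathbb R$ | $4s^3$ | $Y$ |

Put $\beta_n=(n/(g_0(0)\delta_n))^{1/2}$. Fix $r>0$ such that $G_0(r)<1$ and $g_0''\ge g_0''(0)/2$ on $[0,r]$. We consider only large $n$, so that $x_n<r/2$.

### 6.1 The local empirical process

Extend $\mathbb G_n$ and $G_0$ by 0 to the negative half-line. For $s\in I$, define
$$Z_n(s)=\beta_n\big\{(\mathbb G_n-G_0)(x_n+\delta_ns)-(\mathbb G_n-G_0)(x_n)\big\}.$$
Let $K_n=\sup_I|Z_n(s)|(1+|s|)^{-3/5}$, and define $K$ in the same way from $W$. Let $A_n$ be the event that $\tilde g_n$ has a knot in $[r/2,r]$.

**Lemma 6.1** *We have $K<\infty$ almost surely, and $(Z_n,K_n,1_{A_n})\to_d(W,K,1)$ in $D(I)\times\mathbb R^2$, where $D(I)$ carries the Skorohod topology.*

**Proof.** Write $J_T=[p,T]$, with $T\ge1$. Let $N$ be the number of observations in the window $x_n+\delta_nJ_T$. Let $Q_n$ be the conditional distribution function of an observation in that window, rescaled to $J_T$. As processes on $J_T$,
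$$Z_n(s)-Z_n(p)\ =_d\ \frac{\sqrt N\,\mathbb U_N(Q_n(s))+(N-EN)\,Q_n(s)}{\sqrt{ng_0(0)\delta_n}},\tag{6.1}$$
where the $\mathbb U_m$ are uniform empirical processes independent of $N$.

For fixed $T$, we have $\operatorname{Var}N\sim EN\sim ng_0(0)\delta_n(T-p)\to\infty$. Also $Q_n$ converges uniformly to the uniform distribution function $Q$ on $J_T$. By Donsker's theorem and the central limit theorem for the binomial law, (6.1) converges in distribution to $\sqrt{T-p}\,\{B(Q)+\zeta Q\}$. Here $B$ is a Brownian bridge and $\zeta$ is an independent standard normal variable. The limit is a Brownian motion started at time $p$. Since $Z_n(0)=0$, we conclude that $Z_n\to_dW$ on $J_T$.

For all $T$, we have $\operatorname{Var}N\le EN\le2ng_0(0)\delta_nT$. Moreover $\sup_mE\|\mathbb U_m\|_{[0,1]}<\infty$, by Dvoretzky, Kiefer and Wolfowitz (1956). So (6.1) gives $E\|Z_n\|_{J_T}\le C\sqrt T$ with an absolute constant $C$, and hence
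$$E\sup_{s\in I,\ |s|\ge2^k}\frac{|Z_n(s)|}{(1+|s|)^{3/5}}\le C\sum_{j\ge k}2^{(j+1)/2-3j/5}.$$
The right side tends to 0 as $k\to\infty$, and a bound of the same form holds for $W$. Thus $K<\infty$ almost surely and $(Z_n,K_n)\to_d(W,K)$.

Finally, the last knot exceeds $r$ with probability tending to one. If it does and $A_n$ fails, then (2.1) and (3.4), applied with $F=G_0$, give
$$\tfrac12g_0''(0)(r/2)^3\le10^4\,\|\mathbb G_n-G_0\|_{[0,\infty)}.$$
By the Glivenko–Cantelli theorem, $P(A_n)\to1$. $\square$

We also need the fact that, almost surely,
$$\limsup s^{-3/2}\int_0^sW(v)\,dv\ge1\quad\text{both as }s\downarrow0\text{ and as }s\to\infty.\tag{6.2}$$
By scaling, the probability that $s^{-3/2}\int_0^sW>1$ is a positive constant. So each event in (6.2) has positive probability, by Fatou's lemma. Blumenthal's zero-one law, applied after time inversion in the second case, shows that this probability is one.

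### 6.2 Proof of Proposition 4.1 and Theorem 4.1

By Skorohod's representation theorem, we may assume that the convergence in Lemma 6.1 holds almost surely. The estimator is still defined on the new probability space, because $Z_n$ determines $\mathbb G_n$. Thus, almost surely, $Z_n\to W$ locally uniformly and $K_n$ is bounded, and for large $n$ there is a knot $\tau_n\in[r/2,r]$.

*Localization.* Let $L_n$ be the tangent to $g_0$ at $x_n$. On $I_n=[-x_n/\delta_n,(\tau_n-x_n)/\delta_n]$, define
$$F_n(s)=\beta_n\int_{x_n}^{x_n+\delta_ns}(g_0-L_n),\qquad Y_n(s)=\int_0^s(F_n+Z_n),$$
$$H_n(s)=Y_n(s)+\frac{\beta_n}{\delta_n}(\tilde H_n-\mathbb Y_n)(x_n+\delta_ns).$$
Differentiation gives
$$H_n'(s)=F_n(s)+\beta_n\big\{(\tilde G_n-G_0)(x_n+\delta_ns)-(\mathbb G_n-G_0)(x_n)\big\},\tag{6.3}$$
and so $H_n''(s)=\beta_n\delta_n(\tilde g_n-L_n)(x_n+\delta_ns)$. By (2.1), $H_n$ is an invelope of $Y_n$ on $I_n$.

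The function $F_n'$ is convex, $F_n(0)=F_n'(0)=F_n''(0)=0$, and
$$F_n'''(s)=\beta_n\delta_n^3\,g_0''(x_n+\delta_ns).$$
The factor $\beta_n\delta_n^3=(n\delta_n^5/g_0(0))^{1/2}$ tends to 0 in part 1, and equals $24/g_0''(0)$ in parts 2 and 3. Hence $F_n$ and its first two derivatives converge locally uniformly to those of $F$. In part 3 we also have $F_n'''\ge12$ on $I_n$ and $x_n/\delta_n\to\infty$. Proposition 3.1 therefore applies to almost every path, and $H_n$ converges to a limit $H_*$ that satisfies (i)–(iii) for $Y_*$.

*Existence.* If $H_*$ violated (iv), it would have an unbounded gap, on which $H_*'$ is a polynomial of degree at most two. When $F(s)=4s^3$, this contradicts (3.5). When $F=0$, (3.5) forces $H_*'$ to be constant on the gap. Then $Y_0(s)\le H_*(s)=O(s)$ as $s\to\infty$, contrary to (6.2). So $H_*$ is an invelope of $Y_*$.

*Uniqueness.* Fix a path with $K<\infty$, and take two invelopes of $Y_*$. By (iv), each can be restricted to compact intervals that exhaust $I$ and end at its touch points. Interlace the two sequences of restrictions. Proposition 3.1 applies with drift $F$ and noise $W$ for every $n$. The interlaced sequence therefore converges, and the two invelopes coincide.

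Conditions (i)–(iv) define a Borel set of pairs $(W,H_*)$ in $C(I)\times C^1(I)$. By uniqueness, the conditional law of $H_*$ given $W$ is a point mass. Thus $H_*$ is a measurable function of $W$, and neither its existence nor its law depends on the probability space.

*A fixed point lies in a gap.* Fix an interior point $t$ of $I$. If $H_*(t)=Y_*(t)$, then $t$ is a touch point. Since $H_*\ge Y_*$, and $H_*$ is twice continuously differentiable near $t$, we get, as $s\downarrow0$,
$$\int_0^s\{W(t+v)-W(t)\}\,dv\le H_*(t+s)-H_*(t)-sH_*'(t)+O(s^2)=O(s^2).$$
By (6.2) for the Brownian motion $W(t+\cdot)-W(t)$, this event has probability zero. This completes the proof of Proposition 4.1.

*Convergence of the derivatives.* Almost surely, $H_*>Y_*$ on a compact neighborhood of $t$, and so $H_n>Y_n$ there for large $n$. On this neighborhood the $H_n$ are uniformly convergent cubic polynomials, so their derivatives of all orders converge. Differentiating (6.3) once and twice, we obtain, almost surely,
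$$\begin{pmatrix}\beta_n\delta_n\,(\tilde g_n-g_0)(x_n+\delta_nt)\\ \beta_n\delta_n^2\,(\tilde g_n'-g_0')(x_n+\delta_nt)\end{pmatrix}=\begin{pmatrix}H_n^{(2)}(t)-F_n'(t)\\H_n^{(3)}(t)-F_n''(t)\end{pmatrix}\to\begin{pmatrix}H_*^{(2)}(t)-F'(t)\\H_*^{(3)}(t)-F''(t)\end{pmatrix}.$$

In part 1, $F=0$, $\beta_n\delta_n=n^{(1-\alpha)/2}/c_3$ and $\beta_n\delta_n^2=n^{(1-3\alpha)/2}/c_3$, which gives the assertion. In parts 2 and 3, $\beta_n\delta_n=n^{2/5}/c_0$ and $\beta_n\delta_n^2=n^{1/5}/c_1$. Part 2 follows from
$$c_0F'(t)=12c_0t^2=\tfrac12k_2^2t^2g_0''(0),\qquad c_1F''(t)=24c_1t=k_2t\,g_0''(0).$$
Part 3 follows on taking $t=0$. $\square$
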